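# Cross-Determinism and the Capacity of Gaussian Broadcast Relay Channels with a Shared Link

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the real $K$-user Gaussian multiple-input multiple-output (MIMO) broadcast channel with private messages and a relay that sends one message of rate $R_0$ to all users. The relay noise may be correlated with the user noises. When the relay observation is a function of the input and each user's observation (exact cross-determinism), we determine the capacity region for all channel gains and all numbers of antennas. If these functions have distinct nonzero input coefficients, every user gains $R_0$ bits at the same time, even with one transmit antenna. For a single-antenna relay and arbitrary imperfect noise correlations, we give an explicit outer bound. It is achievable within $c\log(2/\delta)$ bits per user outside a set of measure $\delta$ of scalings of the user channels, where $c$ depends only on the numbers of users and antennas. The cut-set bound can be loose by an unbounded amount for this channel, and the exceptional set cannot be removed.

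## I. INTRODUCTION

This paper asks how much a single relay message is worth to the $K$ receivers of a broadcast channel. Each receiver would like the relay to describe the disturbance that it suffers, but all of them receive the same description.

### A. Exact and Noisy Cross-Determinism

Kim [2] considered a single-user channel in which the relay observation $Y_r$ is a function of the input $X$ and the destination observation $Y$. Each relay bit then adds one bit to the capacity, until the broadcast cut is reached. Razaghi and Caire [1] called this relation *cross-determinism*. They used an approximate form of it to design high-SNR relay quantizers for a two-user MIMO broadcast channel with independent noises, where the aim was to divide a gain of $R_0$ bits between the users.

Every jointly Gaussian channel satisfies such a relation up to an error. For each user $k$, linear regression gives

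$$Y_r=A_kX+B_kY_k+E_k, \tag{1}$$

with $E_k$ independent of $(X,Y_k)$. The error is small when, for example, a strong external interferer reaches both the relay and user $k$. We prove two results about the capacity region in terms of (1).

*Exact cross-determinism.* If all the errors vanish, users with the same nonzero $A_k$ share a gain of $R_0$, and users with different $A_k$ do not compete at all (Theorem 1). For instance, let $Y_k=h_kX+Z$ and $Y_r=Z$, with distinct nonzero scalars $h_k$. Then the relay increases the sum capacity by exactly $KR_0$, at every SNR.

*Noisy cross-determinism.* If the relay has one antenna and the errors have arbitrary positive variances, an explicit polytope contains the capacity region. Outside a small set of channel scalings, it is achievable within a constant gap (Theorem 2). The relay only has to forward selected binary digits of each observation.

### B. Related Work

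Under exact cross-determinism, the single-user capacity is achieved by hashing [2], by flash helping when the relay observes the noise [4], and by the scalar modulo quantizer of Guo, Draper and Yu [5]. Theorem 1 extends this capacity formula to $K$ users. With imperfect correlation, Zhou and Yu [6] found the capacity of the single-user scalar channel within a constant gap, and Ayoughi and Yu [7] studied the MIMO case. For broadcast relay networks with *independent* noises, the cut-set bound is achievable within a constant gap [8], [9]. Section IV-B shows that this fails with correlated noises, so Theorem 2 needs a different converse.

One relay bit can help both users of a two-user interference channel [3]. Fully correlated noises are also known to increase the pre-log of broadcast channels with feedback [10]. We know of no earlier exact or constant-gap characterization of the $K$-user channel considered here.

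Several of our tools come from earlier work. Concentrating the help in few channel uses is the idea of [4], and our relay for Theorem 2 is a bank of the modulo quantizers of [5]. Marton coding with noiseless outputs as auxiliaries appears in [1], and related constructions appear in [8], [9]. Separating signals by the arithmetic of the gains is the principle of real interference alignment [11]. The form "constant gap outside an outage set" is due to Niesen and Maddah-Ali [12]. Etkin and Ordentlich [13] used sumset inequalities to show a loss at special gains, as we do in Section V-D.

## II. MIMO BROADCAST CHANNEL WITH A COMMON RELAY

The users and the relay observe

$$Y_k=H_kX+Z_k\quad(k=1,\dots,K),\qquad Y_r=GX+Z_r, \tag{2}$$

where $X\in\mathbb R^M$ and $Y_k\in\mathbb R^{N_k}$. The noises are zero-mean, jointly Gaussian, independent of the input and i.i.d. over time. Each $Z_k$ and $Z_r$ has identity covariance, and the cross-covariances are arbitrary.

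The source encodes independent uniform messages $W_k$ of rates $R_k$ into a codeword of length $n$ and energy at most $nP$. The relay maps $Y_r^n$ to an index $J$ of at most $nR_0$ bits. User $k$ decodes $W_k$ from $(Y_k^n,J)$. We write $\mathcal C(R_0)$ for the capacity region under vanishing average error probability. It depends on the noises only through the laws of the pairs $(Z_k,Z_r)$. The region $\mathcal C(0)$ is the dirty-paper region [15].

Relation (1) holds with

$$B_k=\mathbb E[Z_rZ_k^T],\qquad A_k=G-B_kH_k,\qquad E_k=Z_r-B_kZ_k .$$

Logarithms are to base two. The letter $c$ denotes a positive constant that depends only on $K,M,N_1,\dots,N_K$ and may change from line to line.

*Theorem 1:* Suppose that $E_k=0$ for every $k$. Then

$$\mathcal C(R_0)=\mathcal C(0)+\mathcal D, \tag{3}$$

where $\mathcal D$ is the set of $\Delta\in\mathbb R_+^K$ such that $\Delta_k=0$ whenever $A_k=0$, and

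$$\sum_{k:\,A_k=A}\Delta_k\le R_0\quad\text{for every matrix }A.$$

Now let the relay have one antenna. Write $G=g^T$, $B_k=\rho_k^T$ and $A_k=a_k^T$. The variance of $E_k$ is $\sigma_k^2=1-|\rho_k|^2$. Assume that these variances are positive, number the users so that $\sigma_1\le\dots\le\sigma_K$, and put $\sigma_{K+1}=\infty$. An *allocation* is a vector $r\in\mathbb R_+^K$ with

$$\sum_{b=1}^K r_b\le R_0,\qquad r_b\le\log\frac{\sigma_{b+1}}{\sigma_b}. \tag{4}$$

Informally, $r_b$ counts the forwarded digits of $Y_r$ that lie between the scales $\sigma_b$ and $\sigma_{b+1}$. These digits are useful to users $1,\dots,b$.

A *cut* $\kappa$ consists of a nonempty set $S$ of users, a reference user $j\in S$, and levels $b_k\in\{\max(j,k),\dots,K+1\}$ for $k\in S$. Put $v_j=a_j$, and $v_k=a_k-a_j$ for $k\ne j$. Define

$$D_\kappa=\frac12\log\det\Big(I+P\sum_{k\in S}\Big(H_k^TH_k+\frac{v_kv_k^T}{\sigma_{b_k}^2}\Big)\Big),\qquad \Gamma_\kappa(r)=\sum_{k\in S}\ \sum_{b=k}^{b_k-1}r_b .$$

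Let $\mathcal R$ be the set of $R\in\mathbb R_+^K$ for which some allocation $r$ satisfies

$$\sum_{k\in S}R_k\le D_\kappa+\Gamma_\kappa(r)+\frac{M+4}{2}|S|\quad\text{for every cut }\kappa. \tag{5}$$

*Theorem 2:* Let the relay have one antenna, and let $\sigma_k>0$ for every $k$.

(a) $\mathcal C(R_0)\subseteq\mathcal R$.

(b) Fix the channel, $P$, $R_0$ and $\delta\in(0,1)$. For $t\in[1,2]^K$, replace each $H_k$ by $t_kH_k$, leaving $G$ and the noises unchanged. For all $t$ outside a set of Lebesgue measure at most $\delta$, the resulting channel satisfies

$$R\in\mathcal R\ \Longrightarrow\ \big((R_k-\gamma)^+\big)_{k=1}^K\in\mathcal C(R_0),\qquad \gamma=c\log(2/\delta).$$

The exceptional set may depend on the channel, $P$ and $R_0$, but the gap $\gamma$ does not.

As an example, consider the scalar channel

$$Y_k=h_kX+Z+Z_k',\qquad Y_r=Z+Z_r', \tag{6}$$

where $Z\sim\mathcal N(0,P)$ is a common interferer, the primed noises are independent with unit variance, $P\ge1$, and $1\le|h_k|\le2$. Without the relay, all rates stay bounded as $P$ grows.

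*Corollary 1:* For each $P\ge1$, $R_0$ and $\delta\in(0,1)$, and for all $h\in[1,2]^K$ outside a set of measure at most $\delta$, the capacity region of (6) is within $c\log(2/\delta)$ bits per user of

$$\Big\{R\in\mathbb R_+^K:\ R_k\le R_0\text{ for all }k,\quad \sum_kR_k\le\tfrac12\log P\Big\}. \tag{7}$$

*Proof:* After normalization, $H_k=h_k/\sqrt{P+1}$, $\rho_k=P/(P+1)$ and $a_k=-\rho_kH_k$. All the $\sigma_k^2$ equal $(2P+1)/(P+1)^2$, so we may take $r=(0,\dots,0,R_0)$.

A cut with every $b_k=K+1$ has $D_\kappa\le c$ and $\Gamma_\kappa=|S|R_0$. A cut with every $b_k=K$ has $D_\kappa\le\frac12\log P+c$ and $\Gamma_\kappa=0$. If the gains differ pairwise by at least $\eta\in(0,1]$, any cut with some $b_k\le K$ has $D_\kappa\ge\frac12\log P-c\log(2/\eta)$. Hence $\mathcal R$ is within $c\log(2/\eta)$ bits per user of (7).

Take $\eta=\delta/(2K^2)$, which excludes gains of measure at most $\delta/2$, and apply Theorem 2(b) with $t=h$ and $\delta/2$. ∎

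Thus, for most gains, a link of rate $\frac1{2K}\log P$ restores the full pre-log. Wyner–Ziv forwarding of a Gaussian quantization $\hat Y_r$ needs a link about $K$ times as fast. It creates a degraded broadcast channel, whose sum rate is at most $\max_kI(X;Y_k,\hat Y_r)\le R_0+c$.

## III. RATE IMPROVEMENT UNDER EXACT CROSS-DETERMINISM

The set $\mathcal D$ is a product of simplices. By time sharing, achievability in Theorem 1 reduces to the following claim: if $\mathcal K$ is a set of users whose matrices $A_k$ are nonzero and distinct, then all users in $\mathcal K$ can gain $R_0$ together.

Our plan is to give each user its own relay description, chosen so that the other users can almost predict it. One bin index then delivers all the descriptions at nearly the cost of one.

### A. A Phase Channel

Choose vectors $\omega$ and $e$ such that the numbers $\alpha_k=\omega^TA_ke$, $k\in\mathcal K$, are nonzero and distinct. Scale $e$ so that $|\alpha_k|<1/2$. The $\alpha_k$ are then nonzero and distinct on the circle $\mathbb T=\mathbb R/\mathbb Z$.

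The *phase channel* has input $F\in\{0,1\}$. The relay observes a phase $\Theta$ that is uniform on $\mathbb T$ and independent of $F$. User $j\in\mathcal K$ observes $\Theta_j=\Theta-\alpha_jF$, which is also uniform and independent of $F$.

*Lemma 1:* Fix an integer $m$ and $\eta>0$. With shared dithers, one use of (2) with $|X|\le\eta$ reproduces $m$ independent uses of the phase channel, except that each user's phases are perturbed by at most $\eta$.

*Proof:* Choose integers $m|e|/\eta\le\lambda_1<\dots<\lambda_m$ such that $\alpha_j\lambda_i/\lambda_{i'}$ is within $\eta/m$ of an integer for all $j$ and all $i\ne i'$. This can be done inductively. Dirichlet's simultaneous approximation theorem supplies arbitrarily large $\lambda_i$ that handle the ratios $\lambda_i/\lambda_{i'}$ with $i'<i$. The reciprocal ratios are small once $\lambda_i$ is large.

The source sends $X=e\sum_iF_i/\lambda_i$. Let $d_1,\dots,d_m$ be independent uniform dithers on $\mathbb T$. The relay forms $\Theta^{(i)}=\lambda_i\omega^TY_r+d_i$. These phases are i.i.d. uniform and independent of the inputs. By (1), user $j$ can form

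$$\lambda_i\omega^TB_jY_j+d_i=\Theta^{(i)}-\alpha_j\sum_{i'}F_{i'}\frac{\lambda_i}{\lambda_{i'}},$$

which is within $\eta$ of $\Theta^{(i)}-\alpha_jF_i$ on $\mathbb T$. ∎

The next lemma designs the description. It uses rare inputs, as in signaling for capacity per unit cost [14].

*Lemma 2:* Fix $k\in\mathcal K$ and $\epsilon>0$. There are $p\in(0,1)$ and a step function $f:\mathbb T\to(0,1)$ with the following property. If $F\sim\mathrm{Bern}(p)$ and $V\sim\mathrm{Bern}(f(\Theta))$ given $(F,\Theta)$, then the numbers $\iota_j=I(F;V|\Theta_j)$ satisfy $\iota_k>0$ and $\iota_j\le\epsilon\iota_k$ for all $j\ne k$.

*Proof:* Given $\Theta_j=\theta$, the probability that $V=1$ is $f(\theta)$ if $F=0$ and $f(\theta+\alpha_j)$ if $F=1$. Therefore

$$\lim_{p\to0}\frac{\iota_j}{p}=\int_{\mathbb T}d\big(f(\theta+\alpha_j)\,\|\,f(\theta)\big)\,d\theta, \tag{8}$$

where $d(\cdot\|\cdot)$ is the binary divergence.

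Take an arc $\mathcal A$ so short that $\mathcal A$ and all its translates $\mathcal A+\alpha_j$ are disjoint. For $L\ge2$, set

$$f=2^{-L}\text{ on }\mathcal A,\qquad f=\tfrac12\text{ on }\mathcal A+\alpha_k,\qquad f=\tfrac1L\text{ elsewhere}.$$

For $j=k$, the integral in (8) is at least $|\mathcal A|(L/2-1)$.

For $j\ne k$, use $d(u\|v)\le u\log(1/v)+1$, which holds for $v\le1/2$. On $\mathcal A$ we have $u=1/L$ and $v=2^{-L}$, so the integrand is at most $2$. Off $\mathcal A$ we have $v\ge1/L$, so it is at most $1+\log L$.

Choose $L$ large and then $p$ small. ∎

### B. Achieving the Capacity Region

For each $k\in\mathcal K$, let $p_k$, $f_k$ and $\iota_j^{(k)}$ be given by Lemma 2. Fix $R<R_0/(1+K\epsilon)$. Reserve for user $k$ a segment of $m_k=\lceil nR/\iota_k^{(k)}\rceil$ uses of the phase channel.

On segment $k$, the relay keeps only $f_k(\Theta)$, and user $j$ keeps only the pair $(f_k(\Theta_j),f_k(\Theta_j+\alpha_j))$. These variables take finitely many values, and the reduction does not change $\iota_j^{(k)}$. The input $F$ selects which entry of the pair the relay sees. Hence the conditional mutual information between $V$ and the relay's variable, given user $j$'s pair, also equals $\iota_j^{(k)}$.

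*Encoding:* On segment $k$, the source sends an extra message for user $k$ using a random $\mathrm{Bern}(p_k)$ codebook. The relay quantizes each segment to a $V$-codeword. It sends one random bin index of $nR_0$ bits for the whole tuple of quantization indices.

*Decoding:* Averaged over the codebooks, the observations are i.i.d. within each segment. The Wyner–Ziv argument [16] shows that user $j$ recovers the whole tuple with high probability, because

$$\sum_{k\in\mathcal K}m_k\iota_j^{(k)}\le nR(1+K\epsilon)+O(1)$$

is below $nR_0$ by a positive multiple of $n$. By the Markov and packing lemmas [16], user $j$ then decodes its extra message at any rate below $m_j\iota_j^{(j)}/n\ge R$.

Now take any code of length $n$ for the channel without the relay. Append one channel use, and apply Lemma 1 with $m=\sum_km_k$. For fixed $n$, the probability that the perturbations change any finite-valued observation tends to zero with $\eta$, since the phases are uniform and each $f_k$ has finitely many jumps. The extra channel use has negligible cost in rate and power. Fixing good dithers and codebooks and letting $\epsilon\to0$ proves the claim.

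### C. Converse

Call $H^TH$ the *Gram matrix* of an observation $HX+Z$ with identity noise covariance. We use the channel enhancement theorem of Weingarten, Steinberg and Shamai [15] in the following form.

Fix weights $\mu_1\ge\dots\ge\mu_K>0$, a covariance constraint $\Sigma\succ0$, and Gram matrices $\Phi_k\succ0$. There are matrices $\tilde\Phi_1\preceq\dots\preceq\tilde\Phi_K$, with $\tilde\Phi_k\succeq\Phi_k$, such that the broadcast channels with Gram matrices $(\Phi_k)$ and $(\tilde\Phi_k)$ have the same maximum of $\sum_k\mu_kR_k$ under the constraint $\Sigma$. This maximum is attained by dirty paper coding.

Given positive weights, renumber the users so that the weights are nonincreasing. Consider a code with vanishing error. Apply the theorem with $\Phi_k=H_k^TH_k+\epsilon I$ and $\Sigma=\frac1n\sum_i\mathbb E[X_iX_i^T]+\epsilon I$. Below, all signals are blocks of length $n$.

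Consider the class of users with $A_k=A$. They have the common output

$$Y_c=B_kY_k=(G-A)X+Z_r=Y_r-AX,$$

whose Gram matrix we call $\Phi_c$. Since $B_kB_k^T=I$, the observation $Y_k$ is equivalent to $Y_c$ together with an observation whose Gram matrix is $H_k^TH_k-\Phi_c$ and whose noise is independent of $Z_r$.

For the users in this class, build a physically degraded chain of observations with Gram matrices $\tilde\Phi_k-\Phi_c$ and noises independent of $Z_r$. Let $\tilde Y_k$ consist of $Y_c$ and user $k$'s member of this chain. Then $\tilde Y_k$ has Gram matrix $\tilde\Phi_k$, and from it one can simulate $Y_k$ with the correct joint law with $(X,Y_r)$. Fano's inequality gives

$$nR_k-o(n)\le I(W_k;\tilde Y_k|W^{k-1})+I(W_k;J|\tilde Y_k,W^{k-1}). \tag{9}$$

If $A=0$, then $J$ is a function of $Y_c$, and the last term vanishes. For any class and any $k<k'$ in it, degradedness gives

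$$H(J|\tilde Y_{k'},W^{k'-1})\le H(J|\tilde Y_k,W^k).$$

The last terms in (9) therefore sum to at most $H(J)\le nR_0$ over the class. After division by $n$, they form a point of $\mathcal D$.

The first terms in (9) depend only on the marginal channels. After division by $n$, they are achievable on the degraded channel $(\tilde\Phi_k)$ under the constraint $\Sigma$, by superposition coding over blocks of length $n$. Their weighted sum is thus at most the dirty-paper maximum for Gram matrices $H_k^TH_k+\epsilon I$ and power $P+M\epsilon$. This maximum is continuous in $\epsilon$.

Letting $n\to\infty$ and then $\epsilon\to0$, we find that $\sum_k\mu_kR_k$ is at most its maximum over $\mathcal C(0)+\mathcal D$. That set is compact, convex and closed under decreasing coordinates in $\mathbb R_+^K$. This completes the proof of Theorem 1. ∎

## IV. AN OUTER BOUND UNDER NOISY CROSS-DETERMINISM

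### A. Proof of Theorem 2(a)

All signals in this proof are blocks of length $n$. We extract an allocation from the code by measuring how strongly $J$ depends on each scale of $Y_r$.

Let $T_b=Y_r+Q_b$ for $b\le K$. Here the $Q_b$ are white Gaussian noises of variance $\sigma_b^2$ that have independent increments in $b$ and are independent of everything else. Put $T_{K+1}=0$ and

$$\phi_b=H(J|T_b),\qquad nr_b=\phi_{b+1}-\phi_b=I(J;T_b|T_{b+1}).$$

Then $\sum_br_b\le R_0$. If $\sigma_b=\sigma_{b+1}$, then $r_b=0$. Otherwise, for $b<K$,

$$nr_b\le I(Y_r;T_b|T_{b+1})\le h(Q_{b+1}-Q_b)-h(Q_b|Q_{b+1})=n\log\frac{\sigma_{b+1}}{\sigma_b}.$$

So $r$ is an allocation.

*Lemma 3:*

(i) If $Y_r$ can be estimated from $U$ with mean-square error at most $2\sigma_b^2$ per symbol, then $H(J|U)\le\phi_b+n$.

(ii) $H(J|T_k,X,Y_k)\ge\phi_k-n/2$ for every user $k$.

(iii) Let $U$ and $U'$ be linear Gaussian observations of $X$ with independent noises. If, after whitening, the Gram matrix of $U$ is at most that of $U'$, then $I(X;U|U')\le nM/2$.

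*Proof:* Part (i) is trivial for $b=K+1$. Otherwise, let $T_b'$ be a copy of $T_b$ with fresh noise. Then

$$H(J|U)\le H(J|T_b')+I(Y_r;T_b'|U)\le\phi_b+\tfrac n2\log3.$$

For (ii), relation (1) gives

$$I(J;X,Y_k|T_k)\le I(Y_r;X,Y_k|T_k)\le h(Q_k)-h(E_k|E_k+Q_k)=n/2.$$

For (iii), pass to sufficient statistics of dimension $M$ with standard noises $N$ and $N'$. There is a contraction $C$ with $U-CU'=N-CN'$. Hence $h(U|U')-h(N)\le nM/2$. ∎

Fix a cut $\kappa$. With fresh independent standard Gaussian noises, define the genie signal

$$\Omega=\big(H_kX+\tilde Z_k,\ \ v_k^TX+\sigma_{b_k}\tilde E_k\big)_{k\in S},$$

omitting the second component when $b_k=K+1$. The average input covariance is at most $PI$, so $I(X;\Omega)\le nD_\kappa$.

Define a second family of genie signals by $\zeta_b=T_b-a_j^TX$ for $b\le K$, and $\zeta_{K+1}=0$. Put $\ell_j=j$, and $\ell_k=b_k$ for $k\ne j$. Thus $\ell_k\ge\max(j,k)$ for all $k\in S$.

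List the users of $S$ in order of nonincreasing $\ell_k$. Let $\mathcal F_k$ consist of $\Omega$ and the messages of the users listed before $k$. Fano's inequality and the chain rule give

$$n\sum_{k\in S}R_k-o(n)\le nD_\kappa+\sum_{k\in S}I(W_k;Y_k,J|\mathcal F_k). \tag{10}$$

Fix $k$ and write $\zeta=\zeta_{\ell_k}$. Given $X$, the messages and $\Omega$ are independent of $(Y_k,Y_r,\zeta)$. Therefore

$$\begin{aligned}
I(W_k;Y_k,J|\mathcal F_k)&\le I(W_k;\zeta|\mathcal F_k)+I(W_k;J|\zeta,\mathcal F_k)+I(X,J;Y_k|\zeta,\mathcal F_k)\\
&\le I(X;\zeta,Y_k|\Omega)+I(J;Y_k|\zeta,X)+i_k,
\end{aligned} \tag{11}$$

where $i_k=I(W_k;J|\zeta_{\ell_k},\mathcal F_k)$. We bound the three terms in turn.

*First term.* When $\ell_k\le K$,

$$\zeta-\rho_k^TY_k=(a_k-a_j)^TX+E_k+Q_{\ell_k},$$

and the noise on the right is independent of $Z_k$. For $k=j$ this is pure noise. For $k\ne j$ it is noisier than the corresponding component of $\Omega$. Lemma 3(iii) therefore bounds the first term by $nM/2$. The same bound holds when $\ell_k=K+1$.

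*Second term.* Since $\ell_k\ge k$, Lemma 3(ii) gives

$$I(J;Y_k|\zeta,X)\le H(J|T_{\ell_k})-H(J|T_k,X,Y_k)\le\phi_{\ell_k}-\phi_k+n/2.$$

*Third term, when $\ell_k>b_j$.* Here $b_j\le K$, and $i_k\le I(X;Y_r,\zeta_{\ell_k}|\Omega)$. The pair $(Y_r,\zeta_{\ell_k})$ is equivalent to the two observations $g^TX+Z_r$ and $a_j^TX-Q_{\ell_k}$. The second is absent if $\ell_k=K+1$.

From $\Omega$ we can estimate $a_j^TX$ with error variance $\sigma_{b_j}^2\le\sigma_{\ell_k}^2$. We can also estimate $g^TX=a_j^TX+\rho_j^TH_jX$ with error variance at most $2$. Hence $i_k\le\frac n2+\frac n2\log3\le\frac{3n}2$.

*Third term, when $\ell_k\le b_j$.* These users form the end of the list and include $j$. Along the list, both the messages and the signals $\zeta_{\ell_k}$ become more informative. Writing each $i_k$ as a difference of two entropies of $J$, the sum telescopes:

$$\sum_{k:\,\ell_k\le b_j}i_k\le H(J|\zeta_{b_j},\Omega)-H(J|T_j,X)\le\phi_{b_j}-\phi_j+\frac{3n}{2}.$$

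The last step uses Lemma 3(i) and (ii). Part (i) applies because, for $b_j\le K$, adding $\zeta_{b_j}$ to a component of $\Omega$ gives $Y_r+Q_{b_j}+\sigma_{b_j}\tilde E_j$.

Substituting these bounds into (10) and (11) yields

$$n\sum_{k\in S}R_k-o(n)\le nD_\kappa+\sum_{k\in S}(\phi_{b_k}-\phi_k)+n\frac{M+4}2|S|.$$

The middle sum equals $n\Gamma_\kappa(r)$, and $r$ is the same for every cut. Taking a convergent subsequence of allocations proves (5). ∎

### B. Discussion

The cut-set bound requires, for every $S$,

$$\sum_{k\in S}R_k\le\min\{I(X;Y_S)+R_0,\ I(X;Y_S,Y_r)\}.$$

It does not register that different users may need different digits of $Y_r$.

To see this, take $K=M=2$, $P=1$, $g=0$ and $0<\epsilon<1/2$. Let the users have one antenna each, with

$$H_1=(\epsilon,0),\quad H_2=(0,1),\quad \sigma_1=\epsilon^2,\quad\sigma_2=\epsilon,\quad\rho_k>0,\quad R_0=\log(1/\epsilon).$$

The cut with $S=\{1,2\}$, $j=1$, $b_1=2$ and $b_2=3$ has $D_\kappa\le c$ and $\Gamma_\kappa=r_1+r_2$. Theorem 2(a) gives $R_1+R_2\le R_0+c$.

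Now evaluate the cut-set bound with a white Gaussian input. The signal $Y_k-\rho_kY_r$ carries $R_0-c$ bits about the $k$th coordinate of $X$. Since $Z_1-Z_2$ has variance at most $c\epsilon^2$, we also have $I(X;Y_1,Y_2)\ge R_0-c$. The cut-set region therefore contains $(R_0-c,R_0-c)$ for small $\epsilon$.

This holds for every joint noise law with the given pairs $(Z_k,Z_r)$. The gap to capacity is thus unbounded even after optimizing that law.

## V. ACHIEVING THE OUTER BOUND WITHIN A CONSTANT GAP

We now prove Theorem 2(b). Put $\beta_k=H_k^T\rho_k$. The scaled channel has user matrices $t_kH_k$ and

$$a_k=g-t_k\beta_k,$$

while the $\sigma_k$ do not depend on $t$.

### A. Encoding

Fix an allocation $r$, and define

$$q_b=2^{\lceil\log\sigma_b\rceil},\qquad m_b=\lfloor r_b\rfloor,\qquad\Lambda_b=2^{m_b}q_b,$$

with $q_{K+1}=\Lambda_{K+1}=\infty$. For $b<K$, the integer $\log(q_{b+1}/q_b)$ exceeds $r_b-1$ by (4). Hence $\Lambda_b$ divides $q_{b+1}$. Write

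$$[u]_b=\lfloor u/q_b\rfloor\bmod 2^{m_b},$$

and let $\|u\|_b$ be the distance from $u$ to $\Lambda_b\mathbb Z$.

For each channel use, the relay sends $\hat Y_r=([Y_r]_1,\dots,[Y_r]_K)$, which takes at most $R_0$ bits. This creates a memoryless broadcast channel with outputs $(Y_k,\hat Y_r)$.

The source uses Marton coding, with $X$ uniform on the cube $[-\sqrt{P/M},\sqrt{P/M}]^M$ and finite-valued auxiliaries

$$U_k=\Big(\lfloor t_kH_kX\rfloor,\ \big([a_k^TX]_b\big)_{b\ge k}\Big).$$

By the multivariate covering and packing lemmas [16], positive rates for a set $S_0$ of users, with zero rates for the others, are achievable if

$$\sum_{k\in S}R_k<H(U_S)-\sum_{k\in S}H(U_k|Y_k,\hat Y_r)\quad\text{for all nonempty }S\subseteq S_0. \tag{12}$$

Cross-determinism makes the subtracted terms bounded. By (1), the integer

$$\lfloor Y_r/q_b\rfloor-\lfloor\rho_k^TY_k/q_b\rfloor-\lfloor a_k^TX/q_b\rfloor$$

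has magnitude at most $|E_k|/q_b+2$. For $b\ge k$ it has bounded second moment, and hence bounded entropy. The same is true of each coordinate of $\lfloor Y_k\rfloor-\lfloor t_kH_kX\rfloor$. These integers and $(Y_k,\hat Y_r)$ determine $U_k$, so

$$H(U_k|Y_k,\hat Y_r)\le c. \tag{13}$$

It remains to bound $H(U_S)$ from below. If two independent inputs $X,X'$ produce the same $U_S$, then $\xi=X-X'$ satisfies

$$|H_k\xi|^2\le N_k,\qquad\|a_k^T\xi\|_b\le q_b\qquad(k\in S,\ k\le b\le K). \tag{14}$$

The density of $X-X'$ is at most $c$ times the $\mathcal N(0,PI)$ density. Let $\pi_S(t)$ be the probability of (14) when $\xi\sim\mathcal N(0,PI)$. Shannon entropy is at least collision entropy, so

$$H(U_S)\ge-\log\pi_S(t)-c. \tag{15}$$

### B. Averaging over the Channel Gains

We average the collision probability over $t$, in the spirit of Kaufman's argument for projections [19]. The average is weighted by the determinant in the outer bound, which lets us compare the two bounds at the same $t$.

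*Lemma 4:* For every allocation $r$ and nonempty set $S$,

$$\int_{[1,2]^K}\pi_S(t)\,\min_\kappa 2^{D_\kappa(t)+\Gamma_\kappa(r)}\,dt\le c,$$

where the minimum is over the cuts with user set $S$.

The proof uses two facts.

*Periodic sets.* For $\ell<\ell'\le K+1$, let

$$\mathcal G[\ell,\ell')=\{u:\ \|u\|_b\le2q_b\text{ for }\ell\le b<\ell'\}.$$

This set has period $\Lambda_{\ell'-1}$. The condition at level $b$ has density at most $4\cdot2^{-m_b}$ and defines intervals whose endpoints are multiples of $q_b$. The conditions at lower levels have periods that divide $q_b$, so the densities multiply. Consequently, in any interval of length at least $\Lambda_{\ell'-1}/32$, the set $\mathcal G[\ell,\ell')$ occupies a fraction at most

$$c\,2^{-(m_\ell+\dots+m_{\ell'-1})}. \tag{16}$$

*Polynomials.* Let $p$ be a nonzero real polynomial of degree at most $d$, with $d\ge1$, on a box $\mathcal B$ of dimension at most $K$. The Brudnyi–Ganzburg inequality [17] states that

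$$\big|\{t\in\mathcal B:\ |p(t)|\le\epsilon\max_{\mathcal B}|p|\}\big|\le4K\epsilon^{1/d}\,|\mathcal B|. \tag{17}$$

Put $w_\kappa(t)=2^{D_\kappa(t)}$. Its square is a polynomial of degree at most $2M$. By (17), the maximum of $w_\kappa$ on any box is at most $c$ times its average on that box.

*Proof of Lemma 4:*

*Step 1: each collision determines a cut.* Suppose that $(t,\xi)$ satisfies (14). For $k\in S$, let $\ell_k$ be the least $b\in\{k,\dots,K+1\}$ with $|\beta_k^T\xi|\le\Lambda_b/16$. Let $j\in S$ minimize $\ell_k$. Put $b_k=\ell_k$ for $k\ne j$, and let $b_j$ be the least $b\ge\ell_j$ with $|a_j^T\xi|\le\Lambda_b/2$.

These choices define a cut $\kappa$. Call $\tau=(j,(\ell_k)_{k\in S},b_j)$ the *type* of the collision. There are at most $c$ types. We claim the following.

(A) $|v_k^T\xi|\le2q_{b_k}$ for all $k\in S$.

(B) If $b_j>\ell_j$, then $|a_j^T\xi|>\Lambda_{b_j-1}/2$, and $\|a_j^T\xi\|_b\le q_b$ for $\ell_j\le b<b_j$.

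(C) If $\ell_k>k$, then $|\beta_k^T\xi|>\Lambda_{\ell_k-1}/16$, and $\|a_k^T\xi\|_b\le q_b$ for $k\le b<\ell_k$.

Properties (B) and (C) follow from the definitions and (14). Property (A) is vacuous when $b_k=K+1$. For $k=j$ it follows from $|a_j^T\xi|=\|a_j^T\xi\|_{b_j}$. For $k\ne j$, we have

$$|v_k^T\xi|=|t_j\beta_j^T\xi-t_k\beta_k^T\xi|\le\Lambda_{b_k}/4 .$$

Thus $|v_k^T\xi|=\|v_k^T\xi\|_{b_k}$. Since $b_k\ge\max(j,k)$, condition (14) for users $j$ and $k$ bounds this by $2q_{b_k}$.

Fix a type $\tau$. Let $\mathcal E$ be the set of pairs $(t,\xi)$ that satisfy (A), (B), (C) and $|H_k\xi|^2\le N_k$ for $k\in S$. Let $\mathcal E'$ be the larger set defined by the same bounds on $|H_k\xi|$ and the following two conditions.

(A′) $|v_k^T\xi|\le3q_{b_k}$ for all $k\in S$.

(B′) If $b_j>\ell_j$, then $|a_j^T\xi|>\Lambda_{b_j-1}/4$ and $a_j^T\xi\in\mathcal G[\ell_j,b_j)$.

Finally, put

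$$m'=\sum_{k\in S}\sum_{b=k}^{\ell_k-1}m_b,\qquad m''=\sum_{b=\ell_j}^{b_j-1}m_b,$$

so that $m'+m''\ge\Gamma_\kappa(r)-K^2$.

*Step 2: integration over $t$.* Fix a $\xi$ for which the section of $\mathcal E$ is nonempty. For each $k\in S$ with $\ell_k>k$, partition the range of $t_k$ into intervals on which $a_k^T\xi$ moves by between $\Lambda_{\ell_k-1}/32$ and $\Lambda_{\ell_k-1}/16$. This is possible by the first part of (C). Hold the remaining coordinates of $t$ fixed, and consider the resulting boxes.

Within a box, each $a_k^T\xi$ varies by at most $q_{\ell_k}/16$. Since $\ell_j\le\ell_k\le b_k$, a box that meets $\mathcal E$ lies entirely in $\mathcal E'$. By (16), the conditions in (C) hold on a fraction at most $c2^{-m'}$ of the box. Bounding $w_\kappa$ by $c$ times its average on each box, we obtain

$$\int w_\kappa(t)\mathbf 1_{\mathcal E}(t,\xi)\,dt\le c\,2^{-m'}\int w_\kappa(t)\mathbf 1_{\mathcal E'}(t,\xi)\,dt. \tag{18}$$

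*Step 3: integration over $\xi$.* Fix $t$, and consider the quadratic form

$$\psi(\xi)=\sum_{k\in S}\Big(|t_kH_k\xi|^2+\frac{(v_k^T\xi)^2}{\sigma_{b_k}^2}\Big).$$

On $\mathcal E'$ we have $\psi\le c$. Hence $\mathbf 1_{\mathcal E'}$ is at most $c\,e^{-\psi/2}$ times the indicator of (B′). The $\mathcal N(0,PI)$ law multiplied by $e^{-\psi/2}$ equals $1/w_\kappa(t)$ times another centered Gaussian law.

Under this new law, $a_j^T\xi$ is either zero or a mixture of uniform variables on intervals $[-s,s]$. Suppose that $b_j>\ell_j$. Intervals with $s\le\Lambda_{b_j-1}/4$ contribute nothing to (B′), and (16) applies to all the others. Therefore

$$w_\kappa(t)\Pr\{(t,\xi)\in\mathcal E'\}\le c\,2^{-m''}. \tag{19}$$

If $b_j=\ell_j$, then $m''=0$ and (19) holds as well.

Combining (18) and (19) gives

$$\int w_\kappa(t)\,2^{\Gamma_\kappa(r)}\Pr\{(t,\xi)\in\mathcal E\}\,dt\le c.$$

The sets $\mathcal E$ cover all collisions, so summing over the types proves the lemma. ∎

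### C. Achieving the Whole Region

We need one exceptional set that serves every point of $\mathcal R$. Let $\bar D_\kappa=\max_{t\in[1,2]^K}D_\kappa(t)$. Let $\mathcal P$ be the polytope of nonnegative pairs $(R,r)$ that satisfy (4) and (5) with $\bar D_\kappa$ in place of $D_\kappa$. It does not depend on $t$, and its projection contains $\mathcal R$ for every $t$. The number of its inequalities depends only on $K$, so it has at most $c$ vertices.

Apply Lemma 4 and Markov's inequality to every set $S$ and to the allocation of every vertex. Apply (17) on $[1,2]^K$ to every $w_\kappa^2$. Together with (15), a union bound shows that outside a set of measure at most $\delta$,

$$H(U_S)\ge\min_\kappa\big[\bar D_\kappa+\Gamma_\kappa(r)\big]-c\log(2/\delta) \tag{20}$$

holds for all these sets and allocations simultaneously.

Fix such a $t$ and a vertex $(R,r)$. Take $\gamma=c\log(2/\delta)$ with $c$ large enough, and let $S_0=\{k:R_k>\gamma\}$. By (5), (13) and (20), the rates $R_k-\gamma$, $k\in S_0$, satisfy (12). So $((R_k-\gamma)^+)_k$ is achievable at every vertex. Time sharing and the convexity of $u\mapsto(u-\gamma)^+$ extend this to all of $\mathcal P$. This completes the proof of Theorem 2. ∎

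### D. A Failing Channel

Theorem 1 holds for all gains, but its scheme uses unlimited precision. At finite precision some gains must be excluded, whatever scheme is used.

*Proposition 1:* For the channel (6) with $K=2$ and $(h_1,h_2)=(1,-1)$, every achievable pair satisfies

$$3R_1+2R_2\le\tfrac12\log P+2R_0+c.$$

*Proof:* We may assume that $Z_1'=Z_2'$. Put $\bar Z=Z+Z_1'$, so that $Y_1=\bar Z+X$ and $Y_2=\bar Z-X$. Let $X'=X+N$, where $N$ is fresh unit Gaussian noise, and let $C_P=\frac12\log P$. All signals are blocks of length $n$, and $\lesssim$ denotes inequality up to $cn+o(n)$.

The index $J$ is independent of $(W_1,W_2,X)$. The link constraint and Fano's inequality give

$$\begin{aligned}
n(C_P-R_0)&\lesssim h(\bar Z|J),\\
nR_1&\lesssim nC_P-h(\bar Z+X'|W_1,J),\\
nR_2&\lesssim h(\bar Z-X'|W_1,J)-h(\bar Z|J),\\
nR_2&\lesssim h(X'|W_1).
\end{aligned}$$

In the second line, adding $N$ raises the entropy by at most $I(N;N+Z_1')=n/2$. In the third, adding $N$ can only raise the entropy. The fourth holds because $(Y_2,J)$ can be simulated from a copy of $X'$.

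For independent random vectors with finite differential entropies, the sum-difference inequality [18] states that

$$h(U-V)\le3h(U+V)-h(U)-h(V).$$

Given $(W_1,J)$, the vectors $\bar Z$ and $X'$ are independent. Applying the inequality in the third line and then using the other three lines gives

$$nR_2\lesssim3n(C_P-R_1)-2n(C_P-R_0)-nR_2. \qquad∎$$

At $R_0=\frac14\log P$, the computation in Corollary 1 shows that $\mathcal R$ contains the symmetric rate $\frac14\log P-c$ for large $P$. Proposition 1 limits this rate to $\frac15\log P+c$. Theorem 2(b) therefore cannot hold for all $t$ with a gap independent of $P$.

## VI. CONCLUSION

Under exact cross-determinism, the capacity region of the Gaussian MIMO broadcast relay channel is the dirty-paper region plus a product of simplices. Users compete for the shared link only when their relations (1) have the same input coefficient.

With a single-antenna relay and noisy cross-determinism, the error variances divide the relay observation into bands of digits. Allocating the link among these bands and using Marton coding achieves the capacity region within a constant gap, outside a small set of channel scalings.

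Two cases remain open: noisy cross-determinism with a multiple-antenna relay, and the approximate capacity at the exceptional gains.
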